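# Laggard: Deciding Bugs of Finite-State Programs under the OCaml Memory Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bug report about a concurrent OCaml program is real when the OCaml memory model allows the reported behavior. This model remembers every non-atomic write, so a program with finitely many threads, locations and values still has infinitely many configurations. For such programs, reachability is non-primitive recursive under total store order and undecidable under release/acquire. For OCaml, to our knowledge, even decidability was unknown.

We present Laggard, a semantics that stores one repetition-free list of values per location, and we prove that it has exactly the executions of the OCaml memory model. We use it to settle the complexity of finding bugs in programs whose finitely many control states, locations and values are listed explicitly. With a fixed set of threads, assertion failure and the violation of ω-regular properties are PSPACE-complete, and linearizability against a finite specification is decidable. With unbounded thread creation, assertion failure is EXPSPACE-complete. These are the same complexities as under sequential consistency. We also identify two settings where the OCaml model costs exactly one more exponential: values given as binary words, and unrestricted trace monitoring of unboundedly many threads.

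## 1 Introduction

A maintainer who receives a bug report needs to know whether the bug is real. Moine, Westrick and Tassarotti [22] propose that the reporter supply a proof. Their logic Mizzle can certify every stuck execution, memory race and non-linearizable history in a large subset of OCaml 5, under sequential consistency (SC). Two gaps remain. First, OCaml is not sequentially consistent, and they leave bugs that need its actual memory model [13] to future work. Second, an incorrectness logic can only confirm a report. Failing to find a derivation does not refute it.

Under SC, the second gap closes for finite-state programs, where a model checker answers both ways. Can the same be done under the OCaml memory model?

The precedents are discouraging. For a fixed set of finite-state threads, reachability is PSPACE-complete under SC [16]. It is non-primitive recursive under total store order (TSO), where repeated reachability is undecidable [5]. It is also non-primitive recursive under strong and weak release/acquire [18]. It is undecidable under Power [2] and under release/acquire [1], even without read-modify-write instructions [10]. For OCaml, the best result we know is that *robustness*, the absence of any non-SC execution, is in PSPACE [11]. This leaves open the programs that do have weak behaviors, such as those that race on purpose.

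This paper shows that the OCaml model is much easier than these precedents. Our contributions are:

- **Laggard**, a semantics without timestamps that has the same finite and infinite executions as the OCaml memory model. It is finite-state when threads, control states, locations and values are finite in number.
- **Fixed sets of threads.** For explicitly given finite-state programs, assertion failure and ω-regular violations are PSPACE-complete. Linearizability against a finite specification is in EXPSPACE.
- **Unbounded thread creation.** Assertion failure is EXPSPACE-complete, as under SC. The bound extends to regular trace properties when every thread but one emits only as its last action. This is our most technical result.
- **Two limits.** Without the restriction on emission, the last problem is 2EXPSPACE-complete. With values given as binary words, assertion failure is EXPSPACE-complete already for two threads.

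To our knowledge, this is the first weak memory model of a production language or processor for which unrestricted reachability is shown to have elementary complexity.

Our decision procedures assume a static set of locations and finite control, so they do not cover unbounded allocation or recursion. Either feature makes concurrent reachability undecidable even under SC. Our proofs are not mechanized.

## 2 Key Ideas

We begin with a bug that SC hides (§2.1) and use it to introduce Laggard (§2.2). We then explain why thread creation needs a second idea (§2.3), and state our results (§2.4).

### 2.1 A Bug That Needs Weak Memory

Consider two threads that share a non-atomic reference.

```ocaml
let x = ref 0
let writer () = while true do x := 1; x := 2 done
let reader () = let r = !x in let s = !x in assert (r = 0 || s <> 0)
```

Under SC the assertion holds, because 0 is never written back. In the OCaml model, `x` holds a *history* of writes, ordered by rational timestamps, and each thread has a *frontier* pointing into this history. A load may return any write at or after the frontier, and it leaves the frontier where it is. The reader can therefore see 1 and then 0.

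A store inserts a write anywhere after the frontier and moves the frontier to it. Frontiers pass between threads only through atomic locations and forks. In our example the history grows forever, and the reader keeps access to all of it.

### 2.2 Laggard at a Glance

Because loads do not move the frontier, a thread can load $v$ exactly when the *latest* write of $v$ is at or after its frontier. We call the timestamp of this write the *marker* of $v$. Laggard keeps only the list of values, ordered from newest marker to oldest. It replaces each frontier by a *lag*, which is $2i-1$ on the $i$-th marker and $2i$ in the gap just below it.

For example, the following history has the list $[1,2,0]$.

| Timestamp | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Value | 0 | 1 | 2 | 1 |
| Marker | yes | no | yes | yes |
| Lag | 5 | 4 | 3 | 1 |

Lags 3 and 4 both allow loading 1 and 2, but they must be distinguished. A thread with lag 4 can store a new value and still load 2. A thread with lag 3 cannot.

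Lags forget how the frontiers inside one gap are ordered. This order seems to matter, since a store in the middle of a gap is visible only to the frontiers below it. However, the writer can always store at the very top of the gap. Its own lag is then the same, and every other lag is at least as large. A larger lag permits more behaviors, so these stores suffice.

In the program of §2.1, the list soon alternates between $[2,1,0]$ and $[1,2,0]$, with lag 1 for the writer and lag 5 for the reader.

### 2.3 Unboundedly Many Threads

Under SC, a program with `fork` is a Petri net that counts the threads in each control state. In Laggard, a thread also carries one lag per location. Counting threads thus takes exponentially many counters, which gives only a 2EXPSPACE bound.

To save an exponential, we use a particular feature of OCaml: an atomic *write* also acquires the frontier of the location. Suppose that a large crowd of identical threads is about to perform the same atomic write. Once one of them has done so, the location has absorbed their common frontier. Every later member emerges with exactly the frontier of the location, so its own no longer matters. The crowd has made this write available for free.

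Threads have exponentially many types, but only polynomially many ways to affect one another. We run Rackoff's induction [23] on these effects instead of on the counters.

### 2.4 Main Results

The terms below are defined in §3. *Finite* programs are given explicitly. The *incorrectness problem* asks whether a program can emit a trace accepted by a given finite automaton. Assertion failure is a special case.

**Theorem 2.1 (Exactness).** *Every program, finite or not, has the same finite and infinite executions under Laggard and under the OCaml memory model.*

**Theorem 2.2 (Fixed threads).** *For finite fork-free programs under the OCaml memory model:*

1. *The incorrectness problem is PSPACE-complete.*
2. *The existence of an infinite execution accepted by a given Büchi automaton is PSPACE-complete.*
3. *Linearizability against a finite sequential specification is in EXPSPACE.*

**Theorem 2.3 (Thread creation).** *For finite tail-emitting programs under the OCaml memory model, the incorrectness problem is EXPSPACE-complete. Every positive instance of size $n$ has a witnessing execution of length $2^{2^{n^{O(1)}}}$.*

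**Theorem 2.4 (Unrestricted emission).** *For arbitrary finite programs under the OCaml memory model, the incorrectness problem is 2EXPSPACE-complete.*

**Theorem 2.5 (Binary words).** *For fork-free word programs under the OCaml memory model, assertion failure is EXPSPACE-complete. Hardness holds with two threads, two atomic locations and two non-atomic locations.*

| Programs | SC (known) | OCaml (this paper) |
|---|---|---|
| Finite, fork-free | PSPACE | PSPACE |
| Finite, with fork, tail-emitting | EXPSPACE | EXPSPACE |
| Finite, with fork | EXPSPACE | 2EXPSPACE |
| Word programs, fork-free | PSPACE | EXPSPACE |

Every entry of the table is a completeness result.

## 3 Syntax and Semantics

We describe programs (§3.1), their semantics (§3.2), and the bugs we look for (§3.3). The memory model is the operational model of Dolan, Sivaramakrishnan and Madhavapeddy [13], with compare-and-set and fork as in Cosmo [21].

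### 3.1 Syntax

A *program* has sets $Q$ of control states, $X$ of non-atomic locations, $A$ of atomic locations, $V$ of values and $\Sigma$ of events. The value $0\in V$ is the initial content of every location. The program also has a finite list of initial threads, each with a control state, and a set $\Delta$ of transitions $(q,\alpha,q')$, where

$$\alpha ::= \mathsf{skip} \mid \mathsf{load}(x,v) \mid \mathsf{store}(x,v) \mid \mathsf{get}(a,v) \mid \mathsf{upd}(a,v,v') \mid \mathsf{fork}(q'') \mid \mathsf{emit}(e).$$

Here $x\in X$ and $a\in A$. The action $\mathsf{upd}(a,v,v')$ atomically replaces $v$ by $v'$. It models `Atomic.set`, exchange, fetch-and-add and a successful compare-and-set. A failed compare-and-set is a $\mathsf{get}$. As in Mizzle, $\mathsf{emit}$ is a ghost action that appends an event to a trace. A control state is *final* if no transition leaves it.

A program is *finite* if all these sets are finite and listed explicitly. In a *word program*, control states and values are instead bit strings of a length given in unary, and $\Delta$ is given by a Boolean circuit.

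### 3.2 Semantics

A *holder* is a thread or an atomic location. A *memory* gives each holder a view of the non-atomic locations, and supports four *operations*:

- holder $h$ loads $v$ from $x$;
- holder $h$ stores $v$ to $x$;
- $h\leftarrow J$ gives $h$, which may be new, the join of the views of a finite nonempty set $J$ of holders;
- a holder is deleted.

A *configuration* consists of a memory, a value for each atomic location, and finitely many threads with their control states. In a step, a thread $\pi$ takes a transition from its control state, with the following meaning.

- A $\mathsf{load}$ or $\mathsf{store}$ performs the corresponding operation.
- $\mathsf{get}(a,v)$ requires that $a$ holds $v$, and performs $\pi\leftarrow\{\pi,a\}$.
- $\mathsf{upd}(a,v,v')$ does the same, then sets $a$ to $v'$ and performs $a\leftarrow\{\pi\}$.
- $\mathsf{fork}(q'')$ creates a thread $\pi'$ in state $q''$ and performs $\pi'\leftarrow\{\pi\}$.
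- $\mathsf{skip}$ and $\mathsf{emit}$ do not touch the memory.

An *execution* is the sequence of pairs (thread, transition) along a run from the initial configuration. Its *trace* is the sequence of emitted events.

**The OCaml memory.** A *timestamp memory* $\mu=(H,F)$ has a history $H_x$ for each $x\in X$, which is a finite partial map from $\mathbb Q$ to $V$. The view of a holder $h$ is its frontier $F_h$, with $F_h(x)\in\operatorname{dom}H_x$. Initially $H_x=\{0\mapsto0\}$ and $F_h(x)=0$. The rules are:

- **T-Load.** Holder $h$ may load $v$ from $x$ if $H_x(t)=v$ for some $t\ge F_h(x)$. Nothing changes.
- **T-Store.** To store $v$ to $x$, holder $h$ picks $t>F_h(x)$ outside $\operatorname{dom}H_x$, adds $t\mapsto v$ to $H_x$, and sets $F_h(x)$ to $t$.
- **T-Join.** The join of frontiers is their pointwise maximum.

### 3.3 Defining Incorrectness

A *monitor* is a nondeterministic finite automaton over $\Sigma$. The *incorrectness problem* asks, given a program and a monitor, whether some finite execution has an accepted trace. For this problem, we add the state of the monitor to configurations and advance it at each $\mathsf{emit}$. A configuration is *accepting* when this state is, and a run is accepting when it ends in such a configuration.

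A program is *tail-emitting* if $Q$ splits into *main* and *worker* states such that:

- no transition goes from one part to the other;
- at most one initial thread is in a main state, and every forked thread starts in a worker state;
- every $\mathsf{emit}$ transition from a worker state leads to a final state.

This class relates to Mizzle's three notions of incorrectness as follows.

**Stuckness.** A thread that fails an assertion emits $\mathsf{fail}$ and stops.

**Memory races.** A thread that is about to access $x$ may instead emit the location and kind of this access, and stop. The monitor waits for two conflicting events.

**Non-linearizability.** Mizzle's most general client forks one thread per call. Each thread emits a call event, runs the operation, and emits a return event. Suppose that arguments are chosen nondeterministically from a finite set, and erase the call identifiers. The main thread can then choose the argument and emit the call event just before the fork. This preserves the set of traces, because the frontier of the main thread is constant after initialization. The resulting client is tail-emitting, so Theorem 2.3 applies to every regular pattern of violation. Bouajjani et al. [8] give such patterns for data-independent stacks and queues. General linearizability with unboundedly many threads is undecidable even under SC [7].

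## 4 The Laggard Memory

We give the rules of Laggard (§4.1), relate lags to timestamps (§4.2), and prove Theorem 2.1 (§4.3). Nothing in this section requires the program to be finite.

### 4.1 Rules

A *lag memory* $\nu=(L,\lambda)$ has a nonempty list $L_x$ of distinct values for each $x$, indexed from 1. The view of a holder $h$ is a vector $\lambda_h$ with $1\le\lambda_h(x)\le2|L_x|$. Initially $L_x=[0]$ and $\lambda_h(x)=1$. Define

$$\mathsf{shift}_{j,p}(s)=\begin{cases}\min(s+2,\,2p)&\text{if }2j\le s\le 2p,\\ s&\text{otherwise.}\end{cases}$$

This function is monotone, satisfies $s\le\mathsf{shift}_{j,p}(s)$, and is the identity when $p\le j$.

- **L-Load.** Holder $h$ may load the $i$-th value of $L_x$ if $2i-1\le\lambda_h(x)$.
- **L-Store.** To store $v$ to $x$, holder $h$ picks an integer $j\ge0$ with $2j\le\lambda_h(x)$. Let $p$ be the position of $v$ in $L_x$, or $|L_x|+1$ if $v$ is absent.
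  - If $p\le j$, the list is unchanged and $\lambda_h(x)$ becomes $2j$.
  - If $p>j$, the value $v$ is moved to, or inserted at, position $j+1$, and $\lambda_h(x)$ becomes $2j+1$.

  In both cases, $\mathsf{shift}_{j,p}$ is applied to the lag at $x$ of every other holder.
- **L-Join.** The join of lag vectors is their pointwise minimum.

Write $\nu\sqsubseteq\nu'$ if the two memories have the same lists and holders, and $\lambda\le\lambda'$ pointwise.

**Lemma 4.1 (Monotonicity).** *If $\nu\sqsubseteq\nu'$ and an operation takes $\nu$ to $\nu_1$, then the same operation takes $\nu'$ to some $\nu_1'\sqsupseteq\nu_1$.*

*Proof.* The guards are lower bounds on lags. For a store, pick the same $j$. Both $\mathsf{shift}_{j,p}$ and the minimum are monotone. ∎

A holder that an operation does not name has no influence on its guard, on the lists, or on the other holders. So the lemma also applies when either memory has additional holders that take no part.

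### 4.2 From Timestamps to Lags

Fix a history $H$. The *marker* of a value occurring in $H$ is its largest timestamp. Let $t_1>\dots>t_k$ be the markers, and put $t_0=+\infty$ and $t_{k+1}=-\infty$. The *list* of $H$ is $[H(t_1),\dots,H(t_k)]$. For $u\in\operatorname{dom}H$, define

$$\mathsf{lag}_H(u)=\sum_{i=1}^k w(t_i,u),\qquad\text{where } w(t,u)=\begin{cases}2&\text{if }t>u,\\1&\text{if }t=u,\\0&\text{if }t<u.\end{cases}$$

The function $\mathsf{lag}_H$ is antitone and takes values in $\{1,\dots,2k\}$. For $0\le i\le k+1$,

$$t_i\ge u\iff\mathsf{lag}_H(u)\ge2i-1,\qquad\quad t_i>u\iff\mathsf{lag}_H(u)\ge2i.\tag{1}$$

The *abstraction* $\lfloor\mu\rfloor$ of a timestamp memory replaces each history by its list and each $F_h(x)$ by $\mathsf{lag}_{H_x}(F_h(x))$. The initial timestamp memory abstracts to the initial lag memory.

**Lemma 4.2 (Insertion).** *Let $t\notin\operatorname{dom}H$ and $H'=H[t\mapsto v]$. Let $j$ be the number of markers of $H$ above $t$, and let $p$ be as in L-Store. Then the list of $H'$ and $\mathsf{lag}_{H'}(t)$ are the list and the writer's lag given by L-Store. Moreover, for every $u\in\operatorname{dom}H$,*

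$$\mathsf{lag}_{H'}(u)\le\mathsf{shift}_{j,p}(\mathsf{lag}_H(u)).$$

*Equality holds if $t$ is **tight**, meaning that no timestamp of $H$ lies strictly between $t$ and $t_j$.*

*Proof.* If $p\le j$, then $t_p>t$ and the markers do not change. Hence $t$ has lag $2j$ and all other lags are unchanged, as required.

Suppose $p>j$. The marker of $v$ becomes $t$, so $v$ takes position $j+1$ and $t$ has lag $2j+1$. For $u\in\operatorname{dom}H$ with $s=\mathsf{lag}_H(u)$, we have

$$\mathsf{lag}_{H'}(u)=s+w(t,u)-w(t_p,u).$$

If $u<t$, then $w(t,u)=2$, and $s\ge2j$ by (1). Also by (1), $w(t_p,u)$ is $0$, $1$ or $2$ according as $s\le2p-2$, $s=2p-1$ or $s\ge2p$. The new lag is then $s+2$, $2p$ or $s$ respectively, which equals $\mathsf{shift}_{j,p}(s)$.

If $u>t$, both $w$-terms vanish and the new lag is $s\le\mathsf{shift}_{j,p}(s)$. If $t$ is also tight, then $u\ge t_j$. Hence $s<2j$ by (1), and $\mathsf{shift}_{j,p}(s)=s$. ∎

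### 4.3 Soundness and Completeness of Laggard

**Theorem 4.3 (Soundness).** *If $\nu\sqsubseteq\lfloor\mu\rfloor$ and an operation takes $\nu$ to $\nu'$, then the same operation takes $\mu$ to some $\mu'$ with $\nu'\sqsubseteq\lfloor\mu'\rfloor$.*

*Proof.* By Lemma 4.1 we may assume $\nu=\lfloor\mu\rfloor$. A load of the $i$-th value is matched by reading at $t_i$, which is allowed by (1). Joins commute with abstraction because $\mathsf{lag}_H$ is antitone. Deletion is immediate.

Consider a store by $h$ to $x$ with parameter $j$. By (1), $t_j>F_h(x)$. Let $u$ be the largest timestamp of $H_x$ below $t_j$, so that $u\ge F_h(x)$. Store at any $t$ with $u<t<t_j$. This timestamp is fresh and tight, and exactly $j$ markers lie above it. Lemma 4.2 gives $\lfloor\mu'\rfloor=\nu'$. ∎

**Theorem 4.4 (Completeness).** *If $\lfloor\mu\rfloor\sqsubseteq\nu$ and an operation takes $\mu$ to $\mu'$, then the same operation takes $\nu$ to some $\nu'$ with $\lfloor\mu'\rfloor\sqsubseteq\nu'$.*

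*Proof.* Again we may assume $\nu=\lfloor\mu\rfloor$, and joins and deletions are as before. If $h$ loads the $i$-th value of the list at timestamp $t$, then $t_i\ge t\ge F_h(x)$, so L-Load applies by (1). If $h$ stores at $t$, let $j$ be the number of markers above $t$. Then $t_j>t>F_h(x)$, so $2j\le\lambda_h(x)$ by (1). Apply L-Store with this $j$ and conclude by Lemma 4.2. ∎

*Proof of Theorem 2.1.* The initial memories are related in both directions, and steps access the memory only through operations. So Theorems 4.3 and 4.4 translate any finite or infinite run, step by step, into a run of the other semantics with the same threads and transitions. ∎

This argument applies to any transition system that accesses the memory only through the four operations. We use this generality in §5.2. We extend $\lfloor\cdot\rfloor$ and $\sqsubseteq$ to configurations by keeping all other components equal.

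## 5 Deciding Incorrectness

We treat fixed sets of threads (§5.1), and then thread creation (§5.2).

### 5.1 A Fixed Set of Threads

*Proof of Theorem 2.2.* With $k$ threads, there are at most

$$(|V|+1)^{|V||X|}\cdot(2|V|)^{|X|(k+|A|)}$$

lag memories. A lag configuration thus has polynomial size, and its successors can be computed in polynomial time. By Theorem 2.1, problem (1) is reachability in this graph. Problem (2) is the search for a reachable accepting cycle in its product with the Büchi automaton. Both are in nondeterministic polynomial space, hence in PSPACE. Both are PSPACE-hard, since one thread with $n$ atomic locations can simulate a Turing machine with $n$ tape cells.

For (3), each thread alternates call and return events tagged with its identity, and the specification is a finite transition system. We follow Alur, McMillan and Peled [4]. The linearizable traces are accepted by a nondeterministic automaton of exponential size. It stores the state of the specification and, for each thread, whether it is idle, has been called with some argument, or has linearized with some result. We guess a Laggard run while maintaining the set of states that this automaton can reach on the trace. We report a violation when the set becomes empty. This takes exponential space. ∎

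Part (2) covers non-termination under fair thread scheduling. These upper bounds also hold when threads have registers ranging over the explicitly listed set $V$, since configurations still have polynomial size.

### 5.2 Unbounded Thread Creation

Fix a finite tail-emitting program and a monitor with state set $S$. In this section, configurations need not be reachable, but they have at most one thread in a main state.

The *type* of a thread in a lag configuration is its control state together with its lag vector. The *global part* consists of the monitor state, the lists, and the values and lags of the atomic locations. The numbers of types and of global parts are at most

$$T=|Q|\,(2|V|)^{|X|}\qquad\text{and}\qquad G=|S|\,(|V|+1)^{|V||X|}\,\bigl(|V|(2|V|)^{|X|}\bigr)^{|A|}.$$

**Effects.** An *effect* is either a pair $(x,v)\in X\times V$, or a worker transition labeled by $\mathsf{upd}$ or $\mathsf{emit}$. There are $E\le|X||V|+|\Delta|$ effects. A worker transition labeled $\mathsf{store}(x,v)$ has effect $(x,v)$. One labeled by $\mathsf{upd}$ or $\mathsf{emit}$ is its own effect. Other worker transitions have none.

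For a set $\Phi$ of effects, a *$\Phi$-step* is an ordinary step or one of the following *free steps*.

- **Free-Load.** If $(x,v)\in\Phi$, a thread takes a $\mathsf{load}(x,v)$ transition without consulting the memory.
- **Free-Upd.** If $(q,\mathsf{upd}(a,v,v'),q')\in\Phi$ and $a$ holds $v$, then $a$ is set to $v'$ and a new thread $\pi$ appears in state $q'$, with $\pi\leftarrow\{a\}$.
- **Free-Emit.** If $(q,\mathsf{emit}(e),q')\in\Phi$, the monitor reads $e$.

Let $\ell(\Phi)\in\mathbb N\cup\{\infty\}$ be the least bound such that every timestamp configuration with an accepting $\Phi$-run has one of length at most $\ell(\Phi)$. We want to bound $\ell(\emptyset)$.

**Lemma 5.1.** *Let $\ell\in\mathbb N$ satisfy $\ell(\Phi\cup\{\varphi\})\le\ell$ for every effect $\varphi\notin\Phi$, and let $M=2\ell+2$. Then $\ell(\Phi)\le G\,(2M)^T\,M$.*

**Crowds.** The proof uses an auxiliary system, defined over either kind of memory. A *crowd configuration* is a configuration in which some threads are *marked*. A marked thread stands for an unlimited supply of threads. There are four kinds of step.

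- **Plain.** Take a $\Phi$-step in which no marked thread moves. Any new thread is unmarked.
- **Copy.** Pick a marked thread $g$, and a transition from its state that either has no effect or is a store with effect in $\Phi$. Create a marked thread $g'$ in the same state, with $g'\leftarrow\{g\}$, and let $g'$ take this transition in a $\Phi$-step. If it forks, the child is also marked.
- **Merge.** Pick a set $J$ of $M$ unmarked threads in the same state. Create a marked thread $g$ in that state, with $g\leftarrow J$, and delete $J$.
- **Drop.** Delete a marked thread.

Plain and Copy steps are called *proper*. Since $M\ge2$, marked threads are always workers. For a crowd configuration $d$, let $d^K$ be the ordinary configuration in which each marked thread is replaced by $K$ *clones* with the same state and view.

*Proof of Lemma 5.1.* Let $c$ be a timestamp configuration with an accepting $\Phi$-run, and put $N=G(2M)^T$. We first find a short crowd run that ends just before a crowd performs a new effect. We then finish it using the hypothesis on $\ell$. Finally, we replace crowds by real threads.

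*Step 1: a short crowd run.* Consider the following two properties of a crowd configuration $d$.

- **(A)** $d$ is accepting.
- **(B)** For some $K$, the configuration $d^K$ has an accepting $\Phi$-run whose first step is taken by a clone of a marked thread $g$, along a transition $\delta$ with an effect $\varphi\notin\Phi$.

We construct a crowd run over lag memories that starts in $\lfloor c\rfloor$, has fewer than $N$ proper steps, and ends in some $d$ satisfying (A) or (B).

By Theorem 4.4, there is an accepting $\Phi$-run $b_0\to\dots\to b_r$ of lag configurations with $b_0=\lfloor c\rfloor$. Say that $d$ *covers* $b$ if:

- they have the same monitor state, lists and atomic values;
- the lags of each atomic location in $d$ are at least those in $b$;
- some map $f$ sends each non-final thread of $b$ to a thread of $d$ with the same state and at least the same lags, and each unmarked thread has at most one preimage.

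Call $d$ *normal* if, for each type, it has fewer than $M$ unmarked threads and at most one marked thread. Any $d$ can be normalized by repeatedly merging $M$ threads of the same type and dropping duplicate marked threads. Normalization preserves covering, since we can redirect $f$ to a marked thread of the same type.

Let $d_0$ be a normalization of $b_0$. Given a normal $d_i$ that covers $b_i$, we match the step $b_i\to b_{i+1}$ as follows.

If the step is Free-Upd or Free-Emit, or is taken by a thread whose image is unmarked, we take the same step as a Plain step. Otherwise it is taken by a thread $\pi$ whose image $g$ is marked, along some transition $\delta$. There are four cases.

1. If $\delta$ has no effect, or is a store with effect in $\Phi$, we use Copy and map $\pi$ to the copy.
2. If $\delta\in\Phi$ is an update of $a$, we use Free-Upd and map $\pi$ to the new thread. In $b_{i+1}$, the lags of both $\pi$ and $a$ are at most the lags of $a$ in $b_i$, so covering is preserved.
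3. If $\delta\in\Phi$ is an emission, we use Free-Emit. The program is tail-emitting, so $\pi$ is now final and needs no image.
4. If $\delta$ has an effect outside $\Phi$, we stop.

For Plain and Copy steps, we map a newly created thread of $b_{i+1}$ to its counterpart. Lemma 4.1 shows that these steps are enabled and preserve covering. Unless we have stopped, we normalize the result to obtain $d_{i+1}$.

If we never stop, then $d_r$ satisfies (A). If we stop at $d_i$, let $K$ be the number of threads of $b_i$. Then $f$ lifts to an injection into the threads of $d_i^K$. By Lemma 4.1, $d_i^K$ can follow the run $b_i\to\dots\to b_r$, so $d_i$ satisfies (B).

Up to renaming threads, a normal configuration is determined by its global part and, for each type, a number below $M$ and one bit. There are thus at most $N$ normal configurations up to renaming. Cutting out the segments between repetitions leaves a run with fewer than $N$ proper steps.

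*Step 2: back to timestamps.* Crowd steps access the memory only through operations. By Theorem 4.3, the run of Step 1 yields a crowd run $\rho$ over timestamp memories, with the same steps, from $c$ to some $\hat d$ with $d\sqsubseteq\lfloor\hat d\rfloor$. We also have $d^K\sqsubseteq\lfloor\hat d^K\rfloor$. By Theorem 4.3 again, $\hat d$ satisfies (A) or (B).

*Step 3: a short ending.* We claim that, for some $K'$, the configuration $\hat d^{K'}$ has an accepting $\Phi$-run $\sigma$ with fewer than $M$ steps. In case (A), take the empty run.

In case (B), let $c'$ be the configuration reached after the clone of $g$ takes $\delta$. It has an accepting $\Phi$-run, which is also a $(\Phi\cup\{\varphi\})$-run. By hypothesis, it has an accepting $(\Phi\cup\{\varphi\})$-run of length at most $\ell$. Add $\ell$ spare clones of $g$, so that $K'=K+\ell$. We eliminate each free step that relies on $\varphi$, using a new spare each time.

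- Suppose $\varphi=(x,v)$. Just before the Free-Load, the spare takes $\delta$ and stores $v$ at a fresh timestamp above all timestamps of the original run. The spare never moves again, so the frontier of the loading thread is below this timestamp. The load is now an ordinary one.
- Suppose $\varphi=\delta$ is an update of $a$. The spare takes $\delta$ in place of the Free-Upd. The first step established $F_a\ge F_g$, and $F_a$ never decreases. The update therefore leaves $F_a$ unchanged and gives the spare the frontier $F_a$. This is exactly the outcome of Free-Upd, with the spare as the new thread.
- Suppose $\varphi=\delta$ is an emission. The spare takes $\delta$ in place of the Free-Emit.

Including its first step, the resulting run $\sigma$ has length at most $2\ell+1<M$.

*Step 4: replacing crowds by threads.* Each marked thread of $\rho$ is created either by a Merge or by a Copy. In the second case, call the copied thread its *parent*. This applies both to the copy and to a child that it forks. Every clone in $\hat d^{K'}$ thus has a *lineage*: the chain of marked threads that leads from a Merge to the thread it clones.

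Fewer than $M$ clones move in $\sigma$, and each Merge consumes $M$ threads. We can therefore assign to each moving clone its own *follower*, chosen among the threads consumed by the Merge at the start of its lineage.

Let $\Theta$ be the finite set of timestamps occurring in $\rho$ or $\sigma$. We replay $\rho$ from $c$ as a $\Phi$-run without marks:

- Merge and Drop steps are skipped.
- Plain steps are repeated, and their stores use the same timestamps.
- At a Copy step, each follower whose lineage contains a thread created by this step takes the copied transition. If the lineage continues with a forked child, the follower's child takes over as follower.

The replay maintains three invariants, relative to the current configuration of $\rho$.

- **(I1)** The monitor state, the values and frontiers of atomic locations, and the states and frontiers of the threads unmarked in $\rho$ are as in $\rho$.
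- **(I2)** From its Merge onward, each follower has the state of the most recently created member of its lineage, and a frontier at most that member's.
- **(I3)** For $(x,v)\notin\Phi$, the entries of $H_x$ with value $v$ are as in $\rho$. Every timestamp of $H_x$ that is absent from the corresponding history in $\rho$ lies outside $\Theta$.

A Merge establishes (I2), since it takes a maximum of frontiers. A load of $v$ from $x$ is replayed by Free-Load if $(x,v)\in\Phi$. Otherwise it reads the same entry as in $\rho$, which exists by (I3) and is visible by (I1) or (I2). The timestamp of a Plain store is fresh by (I3).

When a Copy stores at $t$, each follower concerned has its frontier strictly below $t$. It stores at an unused timestamp outside $\Theta$, strictly between its frontier and $t$. The effect of this store is in $\Phi$, so (I2) and (I3) are preserved.

During this replay, followers neither update nor emit after their Merge. Hence (I1) is preserved, and several followers can perform the same $\mathsf{get}$ in turn. Such a $\mathsf{get}$ preserves (I2) because the maximum is monotone. The remaining steps are immediate.

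We now continue with $\sigma$. Each moving clone is played by its follower, and stores use the timestamps of $\sigma$. Along this replay, the monitor state, the atomic values and the states of corresponding threads agree with $\sigma$. Every frontier is at most its counterpart in $\sigma$, and (I3) holds relative to $\sigma$. Indeed, loads and stores are enabled by the arguments above, and joins are monotone. The replay therefore accepts.

Each of the at most $N-1$ proper steps of $\rho$ is replayed by at most $M$ steps, and $\sigma$ has fewer than $M$ steps. The total length is at most $NM$. ∎

*Proof of Theorem 2.3.* Define

$$M_0=2,\qquad \ell_i=G\,(2M_i)^T\,M_i,\qquad M_{i+1}=2\ell_i+2.$$

By Lemma 5.1 and induction on $i$, we have $\ell(\Phi)\le\ell_i$ whenever $\Phi$ omits exactly $i$ effects. For $i=0$, the hypothesis of the lemma holds vacuously with $\ell=0$.

Since $2M_{i+1}\le4G\,(2M_i)^{T+1}$, a second induction gives $2M_i\le(4G)^{(T+2)^i}$. Hence

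$$\ell(\emptyset)\le\ell_E\le(4G)^{(T+2)^{E+1}}.$$

Here $G$ and $T$ are exponential in the input size and $E$ is polynomial, so this bound is $2^{2^{n^{O(1)}}}$.

To decide the problem, we guess a Laggard run of at most this length. We store its global part, a step counter, and the number of threads of each type in binary. This takes exponential space, and Savitch's theorem removes the nondeterminism.

For hardness, we use the standard encoding of Petri net coverability, which is EXPSPACE-hard [20]. Places are nonzero values, and there is one atomic location $a$. A token on place $p$ is a worker whose only transition performs $\mathsf{upd}(a,p,0)$ and stops. The main thread produces a token by forking it. It consumes one by performing $\mathsf{upd}(a,0,p)$ and then $\mathsf{get}(a,0)$. It fires transitions of the net in this way, and emits $\mathsf{fail}$ after consuming the target marking. ∎

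## 6 Where Weak Memory Costs More

We now show that two of our hypotheses are needed to match SC: tail emission (§6.1) and explicit values (§6.2).

### 6.1 Unrestricted Emission

*Proof of Theorem 2.4, upper bound.* We build a vector addition system with states, of exponential size. It has one counter per type and keeps the global part in its control state. Every Laggard step other than a store is a single transition of this system.

For a store to $x$, the system first removes the writer from its counter and updates the global part. Then, for $s$ from $2|V|$ down to $1$, it changes the lag at $x$ of any number of threads from $s$ to $\mathsf{shift}_{j,p}(s)$. Finally, it puts the writer back with its new type. Since $s$ decreases and shifting never lowers a lag, no thread is shifted twice.

Shifting all threads reproduces the Laggard step. Missing some threads only leaves their lags smaller, which preserves the relation $\nu\sqsubseteq\lfloor\mu\rfloor$ of Theorem 4.3. The system therefore reaches an accepting monitor state exactly when the program does. Rackoff's algorithm [23] decides this in doubly exponential space. ∎

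For the lower bound, we use the theorem of Baumann et al. [6] that coverability is 2EXPSPACE-hard for *transducer-defined Petri nets*. After encoding letters in binary, we need only the following features of these nets. Places are the bit strings of a polynomial length $n$. Each transition consumes at most two tokens and produces at most two. Whether given places form a transition can be checked in polynomial time. The question is whether one token on a given initial place can lead to a token on a given final place.

*Proof of Theorem 2.4, lower bound.* A token is a thread that records its place in its frontier. We use non-atomic locations $x_{i,b}$ for $1\le i\le n$ and $b\in\{0,1\}$. Each token runs the following code, which has $O(n)$ control states.

```
emit(new); for i = 1..n: choose b; emit(b); store(x[i,1-b], 1)
emit(use); for i = 1..n: choose b; load(x[i,b], 0); emit(b)
```

A controller thread runs a nondeterministic polynomial-space machine on private atomic locations. To produce a token on place $w$, it forks a token and emits $\mathsf{New}\,\bar w_1\cdots\bar w_n$. To consume one, it emits $\mathsf{Use}\,\bar w_1\cdots\bar w_n$. It produces the initial token, fires guessed transitions, consumes a token on the final place, and emits $\mathsf{Done}$. The monitor accepts

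$$\bigl((\mathsf{New}\ \mathsf{new}+\mathsf{Use}\ \mathsf{use})\,(\bar0\,0+\bar1\,1)^n\bigr)^*\ \mathsf{Done}.$$

Consider an accepted trace. By induction on its blocks, at the start of each block every token has emitted $0$, $n+1$ or $2n+2$ events. So the unbarred bits of a block all come from the token that emitted its $\mathsf{new}$ or $\mathsf{use}$.

Tokens never access atomic locations, and the controller never performs a non-atomic store. Every token therefore starts with frontier $0$. After announcing $w$, its frontier is $0$ at each $x_{i,w_i}$ and positive at each $x_{i,1-w_i}$. The value $0$ occurs only at timestamp $0$. In its second loop, the token can thus announce $w$ and no other place.

It follows that each consumption is matched by a distinct earlier production on the same place, so the net covers the final place. Conversely, a covering run of the net yields an accepted trace by scheduling the blocks one after another. ∎

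### 6.2 Values as Binary Words

A single racy word can serve as a table with exponentially many entries.

*Proof of Theorem 2.5.* A lag configuration of a fork-free word program has exponential size, which gives the upper bound.

For hardness, take a deterministic Turing machine with $2^n$ tape cells. Write its configurations as words $C_0,C_1,\dots$, so that each symbol $C_r[p]$ is determined by the symbols of $C_{r-1}$ at $p$ and its neighbors.

Thread $i\in\{0,1\}$ is the only writer of a non-atomic location $x_i$ and an atomic location $a_i$. It runs the rounds $r\equiv i\pmod2$ in increasing order. Let $\bar r$ denote $r\bmod4$. All tags and triples below are encoded by nonzero words. Round $r$ has three phases.

1. If $r\ge1$, perform $\mathsf{get}(a_{1-i},\overline{r-1})$.
2. Set $a_i$ to $\bar r$.
3. For each position $p$, compute a symbol $s$ and store $(\bar r,p,s)$ to $x_i$. If $r=0$, then $s=C_0[p]$. Otherwise, compute $s$ by loading from $x_{1-i}$ triples with tag $\overline{r-1}$ for $p$ and its neighbors. Fail if $s$ contains the accepting state.

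This is a word program of polynomial size.

Suppose the machine accepts, and run the rounds one after another. In round $r$, the thread's frontier at $x_{1-i}$ is the one that the other thread had in phase 2 of round $r-1$. All stores of round $r-1$ are thus visible. Each round computes the next configuration, and the program eventually fails.

Conversely, consider any execution. We claim that phase 1 of round $r\ge1$ reads a value written in a round $r'\ge r-1$. The tag gives $r'\equiv r-1\pmod4$, which settles the case $r\le2$. For $r\ge3$, the claim for round $r-2$ gives $r'\ge r-3$, because an atomic location holds its latest value. The congruence then gives $r'\ge r-1$.

The stores to $x_{1-i}$ have increasing timestamps, since they come from one thread. By the claim, the frontier acquired in round $r$ hides all stores from rounds before $r-3$. Also by the claim, round $r+3$ cannot pass phase 1 until round $r+2$ has begun. The loads of round $r$ therefore see only triples from rounds $r-3$, $r-1$ and $r+1$. Among these, only round $r-1$ uses the tag $\overline{r-1}$.

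By induction on $r$, every triple stored in round $r$ carries the correct symbol of $C_r$. The program thus fails only if the machine accepts. ∎

## 7 Related Work

**Reasoning about OCaml.** Dolan et al. [13] define the memory model and prove its local data-race-freedom guarantee. Cosmo [21] is a separation logic for proving correctness under it. A recent research abstract [25] proposes an alternative semantics, aimed at verification in a decidable logic. Mizzle [22] certifies bugs of higher-order programs under SC, and we take from it the ghost trace and the three notions of incorrectness. Its language is much richer than the ones we decide. Our results apply to the weak model and can also refute a report.

**Reachability under weak memory.** The decidability results for TSO [5] and for variants of release/acquire [18, 24] use well-structured transition systems with unbounded states. The hardness results for TSO and release/acquire [1, 5, 10] use pending writes as an ordered channel. In OCaml, a non-atomic load does not advance the reader, and an atomic location has only one current value. Theorem 2.1 shows that the order of past writes then carries only a bounded amount of observable information, for a finite set of values.

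**Robustness.** Lahav and Margalit [19] decide robustness against release/acquire with a finite monitor of SC executions. Conrado et al. [11] prove a general PSPACE bound that includes OCaml, which is the closest earlier algorithmic result for this model. Conrado and Pavlogiannis [12] give, for several other models, an algorithm that either verifies a program or reports that it is not robust. These methods need not follow an execution beyond a robustness violation. Ours covers all executions.

**Finite abstractions.** The list $L_x$ is a *latest appearance record* in the sense of Gurevich and Harrington [15], extended to insertions in the middle of the sequence. For parameterized programs with restricted or no read-modify-write instructions, PSPACE bounds are known under TSO [3] and release/acquire [17]. The first tracks the order in which writes first appear. The second distinguishes timestamps from the gaps between them, much like our odd and even lags. Both rely on an unlimited supply of identical threads. Laggard is exact for every set of threads, with unrestricted compare-and-set.

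**Counting threads.** Counting finite-state threads with a Petri net is classical [9]. Lemma 5.1 follows the pattern of Rackoff's induction [23], and its followers are a form of the copycat argument of Esparza, Ganty and Majumdar [14]. Our addition is to index the induction by effects, which keeps its depth polynomial although the dimension is exponential.

## 8 Discussion and Future Work

For explicitly given finite-state programs, deciding assertion failure under the OCaml memory model has the same complexity as under SC, with or without thread creation. We close with two directions.

**Towards a tool.** A Laggard witness is an ordinary interleaving together with one integer $j\le|V|$ per non-atomic store. The proof of Theorem 4.3 turns it into timestamps. A model checker could therefore produce witnesses that are checked against the original model. We have not implemented such a checker, and equal worst-case complexity does not imply equal cost in practice.

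**Other models and properties.** Step 3 of Lemma 5.1 uses the fact that an atomic write also acquires. In Java and Go, it only releases, so our argument does not carry over. Our liveness result also follows the OCaml model in making no promise that a non-atomic write eventually becomes visible. Liveness under such a promise, and fair termination with thread creation, remain open.
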